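# Boltzmann-Distributed Solutions Can Make Affine Input-Solution Mappings as Hard to Learn as Factoring

Claude

*Autonomous unpublished manuscript*

## Abstract

Generative solvers handle non-convex problems with several optimal solutions by learning a distribution over solutions and keeping the best of $m$ samples. Liang and Chen (2024) bound the optimality loss of such a solver, trained on Boltzmann-distributed solutions, in terms of the error of its rectified flow (RectFlow) vector field. We show that this bound cannot be completed by a polynomial-time training guarantee unless Blum integers can be factored efficiently.

We construct problems with exponentially many optimal solutions per input, each lying on an affine branch of the input-solution mapping. Least squares on $O(d)$ solutions from any one branch solves a new $d$-dimensional input with probability 0.99. A polynomial-size ReLU network also represents the low-temperature RectFlow field well enough to solve the problem. Yet learning from Boltzmann solutions of randomly drawn inputs is as hard as factoring. This holds at every temperature, for every architecture and every polynomial $m$, even when the learner knows the objective.

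We also give an unconditional counterpart for a fixed number $K$ of solutions. On a smooth scalar problem, at fixed small optimality gap and fixed low temperature, statistical-query training of $2K+1$ candidates costs $d^{\Theta(K)}$ queries. With consistent labels it costs $d$.

## 1 Introduction

Many applications solve one optimization problem repeatedly under changing inputs, which makes it attractive to train a neural network (NN) on solved instances. Non-convex problems complicate this plan: an input may have several optimal solutions, and regression averages them.

There are two families of remedies. One makes the labels consistent, by following a single branch or by recording what determined the solver's choice (Kotary et al., 2021; Pan et al., 2023). The other accepts mixed labels and learns several solutions at once.

Liang and Chen (2024) take the second route. They assume Boltzmann-distributed labels, fit a RectFlow model (Liu et al., 2022), and return the best of $m$ samples generated with $k$ Euler steps. Their Theorem 1 bounds the probability of an optimality gap above $\delta$ by
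$$\big(1-\Pr(S_c^\delta\mid c)+C_1\epsilon_\theta^{1/4}+C_2k^{-1/2}\big)^m. \tag{1}$$
Here $\Pr(S^\delta_c\mid c)$ is the fraction of $\delta$-optimal labels, and $\epsilon_\theta$ is the mean squared error of the learned field. They also list low training complexity as an advantage over the first family.

The natural strengthening of (1) is an end-to-end guarantee: if the branches are simple and a small network represents the field, then efficient training finds a good solver. We show that this strengthening is false if factoring is hard.

A small example shows the mechanism. For $c\in\{\pm1\}^2$, call $x\in\{\pm1\}^2$ optimal if $x_1x_2=c_1c_2$. Both branches, $x=c$ and $x=-c$, are linear, but a random optimal solution reveals only the nonlinear quantity $c_1c_2$. We replace this quantity by a modular square root. Our contributions are as follows.

▷ In Sec. 4, we construct a problem whose optimal solutions all lie on affine branches. One randomized solver follows a single branch when its seed is frozen, and produces zero-temperature Boltzmann labels when its seed is fresh.

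▷ In Sec. 5, we prove that least squares learns from the first dataset and that a polynomial-size RectFlow model can solve the problem. We then prove that learning from Boltzmann labels on random inputs is as hard as factoring.

▷ In Sec. 6, we treat scalar problems with $K$ solutions. For fixed $K$, small gap and low temperature, we prove an $\Omega(d^K)$ statistical-query lower bound and a $d^{O(K)}$ upper bound.

## 2 Related Work

Table 1 compares the closest hardness results, each read as a statement about an optimization problem.

**Table 1: Hardness results for learning input-solution mappings.**

| Source of hardness | Easy from consistent labels | Hard with a public objective and best-of-$m$ | Small RectFlow network |
|---|---|---|---|
| Trapdoor functions | ✗ | ✓ | ✓ |
| Lattice signatures | ✓ | ✓ | not known |
| Mixed chains of thought | ✓ | not addressed | not addressed |
| Theorem 1 | ✓ | ✓ | ✓ |

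**Learning from several correct answers.** The closest learning result is due to Joshi et al. (2026). They show that autoregressive linear thresholds, which are learnable from one source of chains of thought, become cryptographically hard under a uniform mixture of a slowly growing number of sources. They need far fewer branches than our Theorem 1. However, their hard target is one bit and their learner has no verifier. With a verifier, as in sampling-then-selection, two candidates would suffice for such a target.

**Cryptographic antecedents.** Kearns and Valiant (1994) derive hardness of learning from trapdoor functions, and we borrow their device of including repeated squares in the input. Their mappings are single-valued. The contrast between labelings has a precedent in lattice signatures: deterministic signing can leak the key (Nguyen and Regev, 2006), while Gaussian sampling hides it (Gentry et al., 2008; Micciancio and Peikert, 2012). We know of no small network for the RectFlow field of those distributions. We obtain one by using the programs of Barrington (1989) with the randomization of Kilian (1988).

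**Hardness for generative models.** Song (2024) proves cryptographic hardness of score estimation, without comparing labelings of one problem. Our Sec. 6 adapts the statistical-query method (Kearns, 1998; Blum et al., 1994) to a periodic problem related to those of Song et al. (2021) and Gupte et al. (2022). Its upper bound is a robust form of the algebraic method of Vidal et al. (2003).

In summary, the cryptographic tools are classical. The new result is a single problem with all three properties in Table 1, on which the failure is caused by the Boltzmann labels.

## 3 Problem Statement

We study $\min_{x\in\mathcal K}f(x,c)$, where $\mathcal K\subset\mathbb R^n$ is compact, $f$ is continuous, and the input $c$ is drawn from a distribution $\mu$ on $\mathcal C\subset\mathbb R^d$. Write $X_c^*$ for the optimal set. An *affine branch* is an affine map $F$ with $F(c)\in X_c^*$ for every $c\in\mathcal C$.

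Let $x_0\sim\mathcal N(0,I)$, let $x_1$ be an independent label for $c$, and put $x_t=(1-t)x_0+tx_1$. The RectFlow field and the error of a network $v_\theta$ are
$$u(x,t,c)=\mathbb E[x_1-x_0\mid x_t=x],\qquad \epsilon_\theta=\int_0^1\mathbb E\|v_\theta(x_t,t,c)-u(x_t,t,c)\|^2\,dt.$$
A candidate is generated from $x_0$ by $k$ Euler steps of length $1/k$ along $v_\theta$, followed by projection onto $\mathcal K$.

### 3.1 Training data and learners

We adopt the data model of Liang and Chen (2024).

**Assumption 1.** Labels have density $p_\beta(x\mid c)\propto e^{-\beta f(x,c)}$ on $\mathcal K$. For $\beta=\infty$, they are uniform on $X_c^*$.

A *learner* is any randomized algorithm that receives a full description of $f$ and independent inputs from $\mu$. For each input it may request any number of labels, at any rational $\beta\ge0$ or at $\beta=\infty$, and it reads them bit by bit. It then receives a new input $c\sim\mu$ and outputs candidates in $\mathcal K$. It *succeeds* if one candidate is optimal. Its running time counts both training and inference.

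## 4 Our Construction

The construction has three parts: a root that is hard to find (Sec. 4.1), an objective that checks a redundant encoding of the root (Sec. 4.2), and affine branches that produce this encoding (Sec. 4.3).

### 4.1 Inputs and the hidden root

Let $M$ be a $\kappa$-bit Blum integer, that is, a product of two distinct primes congruent to 3 modulo 4. For an integer $a$, let $\langle a\rangle$ be the representative of $\pm a \bmod M$ in $[0,M/2)$. Define
$$H=\{z\in[1,M/2):\ \text{the Jacobi symbol }(z/M)\text{ equals }1\}.$$
Membership in $H$ can be tested in polynomial time from $M$ alone.

Since $(-1/M)=1$, the operation $\langle zz'\rangle$ makes $H$ a group, and its order $\varphi(M)/4$ is odd. Squaring therefore permutes $H$. The unique root of $y\in H$ is $z=\langle y^e\rangle$, where $e=(|H|+1)/2$.

Let $c(y)\in\{0,1\}^d$, with $d=\kappa^2$, list the binary expansions of $y^{2^i}\bmod M$ for $0\le i<\kappa$. Set $\mathcal C=c(H)$, and let $\mu$ be the law of $c(y)$ for uniform $y$. Write $z(c)\in\{0,1\}^\kappa$ for the root of $y$.

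We use two published results about Boolean circuits of fan-in two.

- The product of $\kappa$ integers of $\kappa$ bits, and division with remainder of $\mathrm{poly}(\kappa)$-bit integers, have circuits of depth $O(\log\kappa)$ (Beame et al., 1986).
- Fix a 5-cycle $\gamma\in S_5$. If a bit $z(c)$ has a circuit of depth $D$, then $\gamma^{z(c)}$ is a product of at most $4^D$ elements of $S_5$, each a function of one bit of $c$ (Barrington, 1989).

To compute $z(c)$, multiply the blocks of $c$ selected by the bits of $e$ and apply $\langle\cdot\rangle$. With $M$ and $e$ hardwired, this takes depth $O(\log\kappa)$. After padding with identities, we obtain a length $L=\mathrm{poly}(\kappa)$ depending only on $\kappa$, and maps $g_{b,i}$ that each depend on one input bit, such that
$$g_{b,1}(c)\cdots g_{b,L}(c)=\gamma^{z_b(c)}\qquad(b=1,\dots,\kappa,\ \ c\in\mathcal C). \tag{2}$$

### 4.2 The objective

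Put $n=7\kappa L$ and $\mathcal K=([-2,-1]\cup[1,2])^n$. Fix an injection $\mathrm{enc}:S_5\to\{\pm1\}^7$, and split the coordinates into blocks of seven, indexed by $(b,i)$.

A pattern $\xi\in\{\pm1\}^n$ *spells* $z\in\{0,1\}^\kappa$ if each block equals $\mathrm{enc}(h_{b,i})$ for some $h_{b,i}\in S_5$, and $h_{b,1}\cdots h_{b,L}=\gamma^{z_b}$ for all $b$. It is *valid* for $c(y)$ if it spells some $z\in H$ with $\langle z^2\rangle=y$. On $\mathcal K\times\mathcal C$, define
$$f(x,c)=\begin{cases}0&\text{if }\mathrm{sign}(x)\text{ is valid for }c,\\1&\text{otherwise.}\end{cases} \tag{3}$$

Validity is checked by a polynomial-size circuit built from $M$ alone. Clipping $x$ to $[-1,1]^n$ recovers its signs on $\mathcal K$, and ReLU units simulate Boolean gates. Hence $f$ extends to a continuous function computed by an explicit polynomial-size ReLU network. Its description involves neither $e$ nor the maps $g_{b,i}$.

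### 4.3 Affine branches

A *seed* $\omega=(r,a)$ consists of elements $r_{b,i}\in S_5$ for $1\le i<L$, and magnitudes $a\in[1,2]^n$. Put $r_{b,0}=r_{b,L}=\mathrm{id}$. Define $F_\omega(c)$ to have magnitudes $a$ and sign blocks
$$\mathrm{enc}\big(r_{b,i-1}^{-1}\,g_{b,i}(c)\,r_{b,i}\big). \tag{4}$$

**Proposition 4.1.** *Each $F_\omega$ is an affine branch. For each $c\in\mathcal C$, the map $\omega\mapsto F_\omega(c)$ is a bijection onto $X_c^*$, and a uniform seed gives a uniform point of $X_c^*$.*

*Proof.* Each coordinate of $F_\omega$ depends on one bit of $c$, and every function of one bit is affine. The product of the elements in (4) telescopes to (2), so $F_\omega(c)$ is optimal.

Conversely, take a valid pattern with elements $h_{b,i}$. It spells $z(c)$, because the root is unique. The recursion $r_{b,i}=g_{b,i}(c)^{-1}r_{b,i-1}h_{b,i}$ determines $r$, and (2) gives $r_{b,L}=\mathrm{id}$. So seeds $r$ correspond bijectively to valid patterns. The magnitudes are unconstrained. □

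Thus $F_\omega$ is an exact randomized solver. A frozen seed gives consistent labels, and fresh seeds give Assumption 1 with $\beta=\infty$.

## 5 Performance Analysis

We now compare the two datasets and then discuss the scope of the comparison.

### 5.1 Solution optimality and training complexity

**Theorem 1.** *For every $\kappa$-bit Blum integer $M$, problem (3) has the following properties.*

*(a) **Consistent labels suffice.** Label $N$ independent inputs from $\mu$ by any one branch $F_\omega$. Every affine least-squares fit returns an optimal solution for a new input with probability at least $1-(d+1)/(N+1)$.*

*(b) **A small RectFlow model exists.** Let $\beta\in[2n,\infty]$ and $\epsilon\in(0,1)$. There is a ReLU network $v_\theta$ of size $\mathrm{poly}(\kappa,1/\epsilon)$ such that, for every $c\in\mathcal C$, we have $\epsilon_\theta\le\epsilon$, and $m$ independent candidates generated with $k=30n^6(n+1)$ steps satisfy*
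$$\Pr\Big(\min_{i\le m}f(\hat x_i,c)>0\Big)\le2^{-nm}.$$

*(c) **Learning from Boltzmann labels factors $M$.** Every learner can be converted into a factoring algorithm, by a conversion that does not depend on $M$. If the learner runs in time $T\le2^\kappa$ and succeeds with probability $p$, the algorithm factors $M$ in time $T\cdot\mathrm{poly}(\kappa)$ with probability at least $p-2^{-\kappa}$.*

Appendix A contains the proof. We draw three consequences.

First, suppose that factoring is hard for some distribution of Blum integers. Then, except with negligible probability, *all* candidates of any polynomial-time learner have the worst possible objective value. The network in (b) exists, but efficient training cannot find it. The same conclusion applies to GANs, diffusion models, hindsight losses, clustering, and any efficient relabeling of the data.

Second, better data in the sense of (1) does not help. Part (c) includes $\beta=\infty$, where every label is optimal. Its proof even allows the learner to see $z(c)$, and hence the whole optimal set, for every training input.

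Third, recording the seed restores learnability, in the spirit of Pan et al. (2023). By (4), a coordinate $j$ in block $(b,i)$ is linear in the features
$$a_j\,\mathbf 1\{r_{b,i-1}=g,\ r_{b,i}=g'\}\,(1,c),\qquad g,g'\in S_5.$$
There are polynomially many such features in total, so the proof of (a) applies to them. A dataset can thus lose all of its computational value when the solver's seeds are discarded.

### 5.2 Scope and limitations

Some hardness assumption is necessary in (c): if $\mathrm P=\mathrm{NP}$, the learner solves (3) without data. Training inputs must be drawn from $\mu$, since a learner that chooses its inputs can factor $M$ by the argument of Appendix A(c).

The problem is artificial. It has a finite input set, an objective that is locally constant on $\mathcal K$, exponentially many solutions, and a large polynomial dimension. Theorem 1 rules out a general guarantee and says nothing about particular benchmarks.

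## 6 Problems with Few Solutions

We next consider a smooth problem with continuous inputs and $K\le d$ solutions. Let $c$ be uniform on $[0,1]^d$, and let $A\subset\{1,\dots,d\}$ be an unknown set of size $K$. Consider
$$\min_{x\in[0,K]}\ f_A(x,c)=1-\cos2\pi\big(x-\ell_A(c)\big),\qquad \ell_A(c)=\sum_{i\in A}c_i. \tag{5}$$
Almost every input has exactly $K$ optimal solutions, and $\ell_A$ is an affine branch.

We now restrict the learner. A *statistical-query trainer* adaptively asks for $Q$ expectations $\mathbb E\,\phi(c,x)$ of functions bounded by 1, and each answer may be off by $\tau$. It then outputs a possibly randomized generator of $m$ candidates $\hat x_j(c)$. The objective is used only for the final selection, as in Liang and Chen (2024). This model covers training with clipped gradients of the RectFlow loss that are known to accuracy $\tau$. We make no claim about exact minibatch gradients.

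**Theorem 2.**

*(a) If all labels in (5) equal $\ell_A(c)$, then $d$ queries with $\tau=1/(25K)$ identify $A$.*

*(b) Under Assumption 1 with $\beta<\infty$, for every trainer and every $\delta>0$, there are a set $A$ and admissible answers such that*
$$\Pr\Big(\min_{j\le m}f_A(\hat x_j(c),c)\le\delta\Big)\le m\sqrt{2\delta}+\sqrt{\frac{2m}{\binom dK}}+\frac{6Q\sqrt{1+\beta}}{\tau^2\binom dK}.$$

*(c) For every integer $J\ge1$, every $B\ge1$ and all $\zeta,\eta>0$, there are $\nu,\tau>0$, independent of $d$, with the following property. Let $(c,x)$ have any law on $[0,1]^d\times[-B,B]$. Suppose that $\mathbb E\min_{j\le J}|x-\ell_j(c)|^2\le\nu^2$ for some unknown affine functions $\ell_j$, each with coefficient $\ell^1$-norm at most $B$. Then $(d+2)^{2J}$ queries of tolerance $\tau$ yield $J$ candidates such that $\min_j|\hat x_j(c)-x|\le\zeta$ with probability at least $1-\eta$.*

Appendix B contains the proof. To compare (b) and (c), fix $K$, $m=2K+1$ and $\delta\le1/(32m^2)$. Fix also a finite $\beta$ that is large enough in terms of $K$ and $\delta$.

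By (b), success with probability $1/2$ requires $Q/\tau^2=\Omega(d^K)$. In the other direction, apply (c) to the functions $\ell_A+j$ with $|j|\le K$, taking $J=2K+1$ and $B=2K$. Its hypothesis holds because
$$\mathbb E\min_j|x-\ell_A(c)-j|^2\le\mathbb Ef_A/8,$$
which tends to zero as $\beta\to\infty$, uniformly in $d$. Clip the candidates to $[0,K]$ and note that $f_A$ is $2\pi$-Lipschitz in $x$. Then $(d+2)^{4K+2}$ queries of constant tolerance give gap at most $\delta$ with probability 0.99. The cost is therefore $d^{\Theta(K)}$.

## 7 Conclusion

Treating a multi-valued mapping as a distribution avoids the averaging failure of regression, but it can discard the information that makes training tractable. If factoring is hard, this happens even when all branches are affine and a small RectFlow network exists. An end-to-end version of (1) therefore needs further assumptions on the problem or different labels. We leave open whether Theorem 1 holds with only polynomially many solutions per input.

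## A Proof for Theorem 1

### (a) Least squares

The labels are affine in the input, so every least-squares fit interpolates them. The fit therefore agrees with $F_\omega$ at each $c$ for which $(c,1)$ lies in the span of the training vectors $(c^i,1)$.

Among $N+1$ vectors in $\mathbb R^{d+1}$, at most $d+1$ lie outside the span of the others. By exchangeability, the new vector is one of them with probability at most $(d+1)/(N+1)$.

### (b) The RectFlow model

Fix $c$, and note that $n\ge35$ because $M\ge21$. A label $X$ has independent uniform magnitudes in $[1,2]$. Its sign pattern $\xi$ has weight $\pi(\xi)=1$ if valid and $\pi(\xi)=e^{-\beta}$ otherwise. So $X$ is suboptimal with probability at most $2^ne^{-\beta}$.

Put $s=t/(1-t)$ and $w=x/(1-t)$, and let $p_s$ be the density of $x_0+sX$. Let $D(w)$ and $\Sigma(w)$ be the mean and covariance of $X$ given $x_0+sX=w$. Then
$$u=\frac{D-x}{1-t},\qquad \nabla D=s\Sigma,\qquad \operatorname{tr}\Sigma\le4n.$$
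An Euler step with the exact field, from $s$ to $s+\Delta$, is the map $\Psi(w)=w+\Delta D(w)$. The last step, which ends at $t=1$, outputs $D(w)$.

**Step 1: the exact Euler law up to $s=n$.** We use the density-ratio method of Li et al. (2024). An exact form of the one-step comparison appears in arXiv:2612.43481.

The map $\Psi$ is the gradient of a smooth strongly convex function, so it is a diffeomorphism of $\mathbb R^n$. With expectation taken under the posterior at $w$,
$$\frac{p_{s+\Delta}(\Psi w)}{p_s(w)}=\mathbb E\exp\Big(-\Delta(w-sX)^\top(D-X)-\tfrac{\Delta^2}2\|D-X\|^2\Big)\ge\exp\Big(-\big(\Delta s+\tfrac{\Delta^2}2\big)\operatorname{tr}\Sigma\Big)$$
by Jensen's inequality. Also,
$$\log\det\nabla\Psi\ge\Delta s\operatorname{tr}\Sigma-\tfrac12\Delta^2s^2\operatorname{tr}\Sigma^2.$$
Hence one step multiplies the supremum of the ratio of the Euler density to $p_s$ by at most $\exp(\Delta^2(8s^2n^2+2n))$. The ratio equals 1 at $s=0$.

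The time $t=n/(n+1)$, where $s=n$, is a grid point. Before it, each $\Delta$ is at most $(n+1)^2/k$, and the $\Delta$'s sum to $n$. The total exponent is thus at most
$$10n^5(n+1)^2/k\le2/3<\ln2.$$
So the Euler density at $s=n$ is at most $2p_n$.

Call $w$ *locked* if some valid $\xi^*$ satisfies $\xi_j^*w_j\ge n/2$ for all $j$. The point $x_0+nX$ is locked whenever $X$ is optimal and $\|x_0\|_\infty\le n/2$. Therefore the Euler iterate at $s=n$ fails to be locked with probability at most
$$2\big(2^ne^{-2n}+2ne^{-n^2/8}\big). \tag{6}$$

**Step 2: locked iterates stay locked.** For $i\in\{0,1\}$, define
$$\alpha_i(v)=\int_1^2a^i\,e^{sva-s^2a^2/2}\,da.$$
The posterior weight of a pattern $\xi$ is $\pi(\xi)\prod_j\alpha_0(\xi_jw_j)$. For $s\ge n$ and $v\ge n/2$,
$$\alpha_0(-v)/\alpha_0(v)\le e^{-2sv}\le e^{-n^2}.$$
Since $\pi(\xi)\le\pi(\xi^*)$, the posterior probability of $\xi\ne\xi^*$ at a locked point is at most $(1+e^{-n^2})^n-1\le1/6$. Thus $\xi_j^*D_j\ge5/6-2/6=1/2$ for all $j$.

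Each later step therefore increases $\xi_j^*w_j$, and the output $\bar x$ satisfies $\xi_j^*\bar x_j\ge1/2$. Every point within distance $1/4$ of $\bar x$ projects to an optimal solution.

**Step 3: a network for the field.** We claim that, for $R\ge1$ and $t_0,\eta\in(0,1)$, a ReLU network $\tilde v$ of size $\mathrm{poly}(n,R,1/t_0,\log(1/\eta))$ satisfies
$$\|\tilde v-u\|\le\eta\quad\text{on }[-R,R]^n\times[0,1-t_0]\times\mathcal C. \tag{7}$$

The bits $z_b(c)$ are computed exactly by simulating their Boolean circuits. For each block $(b,i)$, let $W_{b,i}$ be the $120\times120$ matrix whose $(g,g')$ entry is $\prod_j\alpha_0(\xi_jw_j)$. Here $j$ runs over the block and $\xi=\mathrm{enc}(g^{-1}g')$. The posterior normalizer is
$$Z=e^{-\beta}\prod_j\big(\alpha_0(w_j)+\alpha_0(-w_j)\big)+(1-e^{-\beta})\prod_b\big(W_{b,1}\cdots W_{b,L}\big)_{\mathrm{id},\,\gamma^{z_b(c)}}.$$
We have $D_j=Z_j/Z$, where $Z_j$ is obtained by replacing each factor $\alpha_0(\xi_jw_j)$ for that $j$ with $\xi_j\alpha_1(\xi_jw_j)$.

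So $u$ is computed by $\mathrm{poly}(n)$ operations, each a sum, a product, a reciprocal, or an evaluation of $\alpha_0$ or $\alpha_1$. On the domain in (7), $s$ and $w$ are polynomially bounded. For some $B=\mathrm{poly}(n,R,1/t_0)$, all intermediate values are at most $2^B$ in magnitude, and both $Z$ and $1-t$ are at least $2^{-B}$. Each operation is $2^{\mathrm{poly}(B)}$-Lipschitz within distance $2^{-B-1}$ of its exact arguments.

On these ranges, each operation can be approximated within $2^{-B'}$ by a ReLU network of size $\mathrm{poly}(B,B')$:

- A product on $[-V,V]^2$ is approximated within $\eta'$ by a network of size $O(\log(V/\eta'))$, for $V\geq 2$ (Yarotsky, 2017, Proposition 3).
- For $\alpha_i$, truncate the exponential series at degree $\mathrm{poly}(B,B')$ and integrate term by term.
- For a reciprocal, put $\rho=1-2^{-B-1}a$ and use $1/a=2^{-B-1}\prod_{i<I}(1+\rho^{2^i})+\rho^{2^I}/a$ with $I=O(B+B')$.

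Composition amplifies errors by at most $2^{\mathrm{poly}(n,B)}$. Taking $B'=\mathrm{poly}(n,B)+\log_2(1/\eta)$ proves (7).

**Step 4: the error $\epsilon_\theta$ and the generated candidates.** Take $R\ge n+1$ and set
$$t_0=\min\Big\{\frac1{2k},\frac{\epsilon}{300n}\Big\},\qquad \eta=\frac{\sqrt\epsilon}{4(5nk^2)^k},\qquad U=\frac{R+2}{t_0}+1.$$
Let $\chi(t)$ equal 1 for $t\le1-2t_0$, equal 0 for $t\ge1-t_0$, and be linear in between. Define $v_\theta$ by clipping each coordinate of $\tilde v$ to $[-U\chi(t),U\chi(t)]$.

By Jensen's inequality, $\mathbb E\|u\|^2\le5n$ and $\mathbb E\|u\|^4=O(n^2)$ at each time. We split $\epsilon_\theta$ into three regions.

- If $\|x\|_\infty\le R$ and $t\le1-2t_0$, the clipping is inactive. The contribution is at most $\eta^2\le\epsilon/16$.
- If $\|x\|_\infty\le R$ and $t>1-2t_0$, then $\|v_\theta-u\|\le2\|u\|+\eta$. The contribution is at most $2t_0(40n+2)\le0.28\epsilon$.
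- The event $\|x_t\|_\infty>R$ has probability at most $P=2ne^{-R^2/2}$. The contribution is at most $2nU^2P+O(n\sqrt P)$, which is at most $\epsilon/2$ for a suitable $R=\mathrm{poly}(n/\epsilon)$.

Thus $\epsilon_\theta\le\epsilon$, and the network has size $\mathrm{poly}(\kappa,1/\epsilon)$.

Now suppose $\|x_0\|_\infty\le n$. Each exact Euler step is a convex combination of $x$ and $D\in[-2,2]^n$, so the exact iterates stay in $[-n,n]^n$. Each such step is $5nk^2$-Lipschitz in $x$, because $\nabla_xD=s\Sigma/(1-t)$ and $1-t\ge1/k$. By induction, the iterates of $v_\theta$ stay in the first region and within $\eta(5nk^2)^k\le1/4$ of the exact iterates.

By Step 2 and (6), a candidate is suboptimal with probability at most
$$2(2/e^2)^n+6ne^{-n^2/8}\le2^{-n}.$$
Independence gives the bound $2^{-nm}$.

### (c) The reduction from factoring

Given $M$, we build $f$ and simulate the learner's data without knowing the factors.

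**Training inputs.** Draw $z$ uniformly from $H$ and output $c(\langle z^2\rangle)$. Since squaring permutes $H$, this input has law $\mu$, and we know its root $z$.

**Labels.** To sample uniformly from $X_c^*$, draw $h_{b,1},\dots,h_{b,L-1}$ uniformly for each $b$. Choose $h_{b,L}$ so that the product is $\gamma^{z_b}$, and draw uniform magnitudes.

The optimal set occupies a fraction $\rho=120^{\kappa(L-1)}/2^n$ of $\mathcal K$, whatever the input. Hence
$$p_\beta(\cdot\mid c)=\lambda\,\mathrm{Unif}(X_c^*)+(1-\lambda)\,\mathrm{Unif}(\mathcal K),\qquad\lambda=\frac{(1-e^{-\beta})\rho}{e^{-\beta}+(1-e^{-\beta})\rho}.$$
We can therefore answer every label request.

**Test input.** Following Rabin (1979), draw a uniform unit $z'$ modulo $M$ with Jacobi symbol $-1$, and present $c(y)$ with $y=\langle z'^2\rangle$. Every quadratic residue has exactly two roots of Jacobi symbol $-1$, and $\langle\cdot\rangle$ maps the quadratic residues bijectively onto $H$. So this input also has law $\mu$.

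If the learner succeeds, one candidate spells $z\in H$ with $z^2\equiv\pm z'^2\pmod M$. The sign is positive because $-1$ is not a square. The Jacobi symbols of $z$ and $z'$ differ, so $z\not\equiv\pm z'$. Thus $\gcd(z-z',M)$ is a proper factor. We try this for each of the at most $T$ candidates.

To run the simulation with fair bits, generate magnitudes lazily, truncate each rejection sampler after $\mathrm{poly}(\kappa)$ rounds, and compute $\lambda$ to $3\kappa$ bits. Since $T\le2^\kappa$, the total statistical error is at most $2^{-\kappa}$. □

## B Proof for Theorem 2

**(a)** The query $\phi=x(c_i-\frac12)/K$ has expectation $\mathbf 1\{i\in A\}/(12K)$. Tolerance $1/(25K)$ separates the two values.

**(b)** Let $P_0$ be the uniform law on $[0,1]^d\times[0,K]$. For a 1-periodic function $g\ge0$ with $\int_0^1g=1$, put $h_A=g(x-\ell_A(c))-1$. If $A\ne A'$, integrating over a coordinate in $A\setminus A'$ shows that $h_A$ and $h_{A'}$ are orthogonal in $L^2(P_0)$. Moreover, $\mathbb E_0h_A^2\le\|g\|_\infty$. Bessel's inequality gives
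$$\sum_A(\mathbb E_0\,\phi h_A)^2\le\|g\|_\infty\,\mathbb E_0\phi^2. \tag{8}$$

The training distribution has density $1+h_A$ relative to $P_0$, with $g(y)\propto e^{-\beta(1-\cos2\pi y)}$. We have $1-\cos2\pi y\le2\pi^2y^2$. Integrating over $|y|\le1/(5\sqrt{1+\beta})$ to bound the normalizer gives $\|g\|_\infty\le6\sqrt{1+\beta}$.

Let the oracle answer $\mathbb E_0\phi$ whenever this is admissible, and answer truthfully otherwise. Fix all randomness of the trainer and its generator. Consider the reference run in which every answer is $\mathbb E_0\phi$. By (8), the actual run differs from it for at most $6Q\sqrt{1+\beta}/\tau^2$ sets $A$. This accounts for the last term of the bound.

The candidates $\hat x_j(c)$ of the reference run do not depend on $A$. Put $\rho=\sqrt{\delta/8}$. We may assume $\rho<1/4$, since otherwise the bound is trivial. Because $1-\cos2\pi y\ge8\operatorname{dist}(y,\mathbb Z)^2$, success requires some $\hat x_j(c)$ to lie within $\rho$ of $\ell_A(c)$ modulo 1.

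Let $\psi(c,x)$ indicate that $x$ is within $2\rho$ of some $\hat x_j(c)$ modulo 1. Then $\mathbb E_0\psi\le4m\rho=m\sqrt{2\delta}$. Now define $h_A$ using
$$g(y)=(2\rho)^{-1}\mathbf 1\{\operatorname{dist}(y,\mathbb Z)\le\rho\}.$$
The success probability for $A$ is at most $\mathbb E_0\psi+\mathbb E_0\psi h_A$. By (8) and Cauchy–Schwarz, the average of the second term over $A$ is at most $\big(2m/\binom dK\big)^{1/2}$.

Averaging over the fixed randomness proves the bound for a uniform $A$, and hence for some $A$.

**(c)** There are at most $(d+2)^J$ monomials in $(c,x)$ of degree at most $J$. Query each entry of their second-moment matrix, scaled by $B^{-2J}$. Choose a positive semidefinite matrix $\hat\Gamma$ that is entrywise within $\tau B^{2J}$ of the rescaled answers. The true matrix is one such choice, so $\hat\Gamma$ exists and is within $2\tau B^{2J}$ of it.

Let $\hat p$ minimize $p^\top\hat\Gamma p$ over coefficient vectors with $\|p\|_1\le(2B)^J$ whose $x^J$ coefficient is 1. The polynomial $p^*=\prod_j(x-\ell_j(c))$ is feasible and satisfies $\mathbb E\,p^*(c,x)^2\le(2B)^{2J}\nu^2$. Therefore
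$$\mathbb E\,\hat p(c,x)^2\le(2B)^{2J}\big(\nu^2+4\tau B^{2J}\big).$$

For each $c$, the polynomial $\hat p(c,\cdot)$ is monic of degree $J$. Let $\hat x_j(c)$ be the real parts of its roots, so that $|\hat p(c,x)|\ge\min_j|x-\hat x_j(c)|^J$. Markov's inequality gives
$$\Pr\Big(\min_j|x-\hat x_j(c)|>\zeta\Big)\le(2B/\zeta)^{2J}\big(\nu^2+4\tau B^{2J}\big).$$
This is at most $\eta$ for suitable $\nu$ and $\tau$ that do not depend on $d$. □
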